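# Limits of analytical algorithms for Rényi capacities of classical-quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi's analytical algorithm finds, without iteration, the capacity of a classical-quantum channel with $d^2$ linearly independent output states on $\mathbb C^d$, provided that these states have equal divergence from the optimal output state. He asked whether the method extends to the Rényi capacities behind the error exponent and the strong converse exponent. We answer this question under the corresponding assumptions, for positive definite states. The method extends to the Petz Rényi capacity. For the sandwiched Rényi capacity, we consider all formulas built from arithmetic, exponentials, logarithms and roots of polynomials. At a rational order $\alpha=p/q\ge1/2$ in lowest terms, with $\alpha\neq1$ and $(\alpha,d)\ne(1/2,2)$, a formula that is correct on a set of such channels of positive measure must solve an equation of degree at least
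$$p^{d^2-1}q^{d^2(d-2)+1}.$$
This degree suffices near almost every such channel. At an irrational order $\alpha>1/2$, no degree suffices. Among the orders in $[1/2,\infty]\setminus\{1\}$, the operations of Hayashi's algorithm suffice only for qubits at $\alpha=1/2$ and $\alpha=\infty$.

## I. Introduction

Capacities are usually evaluated by iteration. Muroga [2] found an exception: for an invertible classical channel whose inputs are all used, the optimality conditions become linear equations. Hayashi [1] obtained such an algorithm for classical-quantum (cq-) channels with $d^2$ linearly independent states on $\mathbb C^d$. It needs only linear algebra and functions of $d\times d$ matrices. In [1, Section VI], he posed the problem of extending it to the maximization of Rényi mutual information, including the cq case. He named both the error exponent and the strong converse exponent as targets.

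For cq-channels, these targets involve different quantities. Gallager's function gives the Petz Rényi capacity [3], for which iterative algorithms appear in [4], [5]. The strong converse exponent at rate $R$ is
$$\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\bigl(R-\widetilde C_\alpha(W)\bigr),$$
where $\widetilde C_\alpha$ is the sandwiched Rényi capacity [6], [7].

This paper shows that the two capacities behave very differently. The extension to the Petz capacity is short. For the sandwiched capacity at a fixed order, we prove that no extension exists apart from two qubit cases. At rational orders we also find the exact degree of the polynomial equation that must be solved. At order two, for instance, the degree is $8$ for a qubit and $256$ for a qutrit. The lower bounds hold even when it is known in advance that every input satisfies the optimality condition with equality. Thus they do not come from searching for the optimal support.

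Section II treats the Petz capacity, and Section III states the main results. Section IV works out qubit examples. Section V compares the results with earlier work, and Section VI lists remaining problems. The proofs for Section III are in the appendices.

## II. Petz Rényi capacity of classical-quantum channel

Fix $d\ge2$ and put $N:=d^2$. A cq-channel is a tuple $W=(W_1,\dots,W_N)$ of density matrices on $\mathbb C^d$. We always assume the following condition, which is Condition (D) of [1] together with full rank.

**(A)** The matrices $W_1,\dots,W_N$ are positive definite and linearly independent.

These channels form an open subset of a real affine space of dimension $N(N-1)$. The terms *null* and *almost every* refer to Lebesgue measure on this space. Logarithms are natural. For $\alpha\ne1$ we write
$$\beta:=\frac{\alpha}{1-\alpha},\qquad\text{with }\beta:=-1\text{ for }\alpha=\infty .$$

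For $\alpha\in(0,\infty)\setminus\{1\}$, the Petz Rényi capacity is
$$C_\alpha(W):=\max_P\frac{\alpha}{\alpha-1}\log\operatorname{Tr}S_P^{1/\alpha},\qquad S_P:=\sum_xP(x)W_x^\alpha,$$
where $P$ ranges over input distributions.

**Algorithm 1** (Petz Rényi capacity).

- Step 1: Solve the linear equations $\operatorname{Tr}W_x^\alpha T=1$, $x=1,\dots,N$, for $T$.
- Step 2: If $T>0$, solve the linear equation $\sum_xc_xW_x^\alpha=T^\beta$ for $(c_x)$.
- Step 3: If all $c_x\ge0$, output $\log\sum_xc_x$. If either test fails, give no output.

**Theorem 1.** Suppose that $W_1^\alpha,\dots,W_N^\alpha$ are linearly independent. Any output of Algorithm 1 equals $C_\alpha(W)$. There is an output whenever some optimal input distribution has full support.

*Proof.* For $\alpha<1$ we minimize the convex function $P\mapsto\operatorname{Tr}S_P^{1/\alpha}$. For $\alpha>1$ this function is concave, and we maximize it. Its partial derivatives are $\alpha^{-1}\operatorname{Tr}W_x^\alpha S_P^{1/\beta}$. Their equality is sufficient for optimality, and it is necessary when $P$ has full support.

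Equality holds exactly when $S_P^{1/\beta}$ is a positive multiple of $T$. This means that both tests succeed and $P(x)=c_x/s$, where $s:=\sum_xc_x=\operatorname{Tr}T^{\beta+1}$. Since $\beta/\alpha=\beta+1$, we get $\operatorname{Tr}S_P^{1/\alpha}=s^{1-1/\alpha}$. ∎

Theorem 1 is a direct use of the standard optimality condition [3]. It serves as the benchmark for the next section.

## III. Sandwiched Rényi capacity of classical-quantum channel

Let $\alpha\in[1/2,\infty]\setminus\{1\}$. For $h\geq0$, put $\|h\|_\alpha:=(\operatorname{Tr}h^\alpha)^{1/\alpha}$, and let $\|h\|_\infty$ be the largest eigenvalue. The sandwiched divergence and capacity are [6], [7]
$$\widetilde D_\alpha(\rho\|\sigma):=-\beta\log\bigl\|\sigma^{\frac1{2\beta}}\rho\,\sigma^{\frac1{2\beta}}\bigr\|_\alpha,\qquad
\widetilde C_\alpha(W):=\min_\sigma\max_x\widetilde D_\alpha(W_x\|\sigma).\tag{1}$$
The minimum is over density matrices, with the usual extension to singular $\sigma$. The algorithm of [1] succeeds in the order-one version of the following situation.

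**(B)** The minimum in (1) is attained at some $\sigma>0$ for which the $N$ values $\widetilde D_\alpha(W_x\|\sigma)$ coincide.

Let $\Omega_\alpha$ be the set of channels satisfying (A) and (B). For such a channel, the matrix $T:=(e^{\widetilde C_\alpha(W)}\sigma)^{1/\beta}$ satisfies
$$\|T^{1/2}W_xT^{1/2}\|_\alpha=1\quad(x=1,\dots,N),\tag{2}$$
$$\widetilde C_\alpha(W)=\log\operatorname{Tr}T^\beta.\tag{3}$$

**Lemma 1.** The set $\Omega_\alpha$ has nonempty interior.

The proof is in Appendix B.

We next specify the permitted operations. Consider holomorphic functions on a connected open set of $N$-tuples of complex matrices of trace one. An *analytical formula of degree $k$* is a finite list of such functions, in which each member is one of the following:

1. a complex constant or an entry of some $W_x$;
2. a sum, difference, product or quotient of earlier members;
3. the exponential, or a branch of the logarithm, of an earlier member;
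4. a root of a monic polynomial of degree at most $k$ whose coefficients are earlier members.

The last member is the output. There is no bound on the length of the list. Rule 3 provides all radicals and all real powers. Rule 4 provides the spectral decomposition of $k\times k$ Hermitian matrices, away from a null set. Hence, near almost every channel on which they succeed, Algorithm 1 above and Algorithm 2 of [1] are formulas of degree $d$.

A formula *fails almost everywhere* if its output equals $\widetilde C_\alpha$ only on a null subset of $\Omega_\alpha$. A countable union of null sets is null. Our lower bounds therefore also cover procedures that choose among countably many formulas, however the choice is made.

**Lemma 2.** Let $f$ be the output of a formula that does not fail almost everywhere. Then there are a nonempty open set $O$ of channels and a real-analytic positive definite solution $T=T(W)$ of (2) on $O$ such that $e^f=\operatorname{Tr}T^\beta$. Moreover, the map $W\mapsto(T^{1/2}W_xT^{1/2})_x$ is a diffeomorphism from $O$ onto an open subset of $\{h>0:\|h\|_\alpha=1\}^N$.

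The proof is in Appendix C. Our main result is the following.

**Theorem 2.** Let $\alpha=p/q\ge1/2$ be in lowest terms, with $\alpha\ne1$. Put
$$\kappa:=p^{N-1}q^{N(d-2)+1}.$$

(i) Almost every channel in $\Omega_\alpha$ has a neighborhood on which $\widetilde C_\alpha$ is given by a formula of degree $\kappa$.

(ii) If $(\alpha,d)\ne(1/2,2)$, every formula of degree less than $\kappa$ fails almost everywhere.

In case (ii), we always have $\kappa\ge2^{d^2-1}$. Appendices D and E prove the theorem by showing that, after some radicals are set aside, the Galois group of (2) is the symmetric group $S_\kappa$.

**Theorem 3.** If $\alpha>1/2$ is irrational, every formula, of any degree, fails almost everywhere.

**Theorem 4.** Let $\alpha=\infty$ and $d\ge3$. Every formula whose degree is less than the largest prime not exceeding $d^2$ fails almost everywhere.

These theorems are proved in Appendices F and G. The number $e^{\widetilde C_\infty(W)}/N$ is the optimal probability of identifying one of the equiprobable states $W_x$. So Theorem 4 also applies to minimum-error discrimination.

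**Corollary 1.** Let $\alpha\in[1/2,\infty]\setminus\{1\}$. A formula of degree $d$ that equals $\widetilde C_\alpha$ on a non-null subset of $\Omega_\alpha$ exists if and only if $d=2$ and $\alpha\in\{1/2,\infty\}$.

*Proof.* Necessity follows from Theorems 2–4, because $2^{d^2-1}>d$ and there is a prime in $(d,d^2]$. Sufficiency follows from (4) and (5) below. ∎

## IV. Example

Let $d=2$ and $W\in\Omega_\alpha$. Define $F_1,\dots,F_4$ by $\operatorname{Tr}W_xF_y=\delta_{xy}$. Then $\sum_xF_x=I$.

### A. Order 1/2

A positive $2\times2$ matrix satisfies $\|h\|_{1/2}=\operatorname{Tr}h+2\sqrt{\det h}$. Put $F:=2\sum_x\sqrt{\det W_x}\,F_x$. Equation (2) says that $T=I-sF$ with $s=\sqrt{\det T}$. Thus $\det(s^{-1}I-F)=1$, and $T>0$ selects the larger root for $s^{-1}$. We obtain
$$\widetilde C_{1/2}(W)=\log\frac{2\sqrt\Delta}{\sqrt\Delta+\operatorname{Tr}F},\qquad\Delta:=(\operatorname{Tr}F)^2-4\det F+4.\tag{4}$$

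### B. Order infinity

Put $F:=\sum_x(\det W_x)F_x$ and $\tau:=\det T$. The equations $\det(I-W_xT)=0$ give $T=I+\tau F$. Solving $\tau=\det(I+\tau F)$ and using $\widetilde C_\infty\ge0$, we find
$$\widetilde C_\infty(W)=\log\Bigl(1+\sqrt{(1-\operatorname{Tr}F)^2-4\det F}\Bigr).\tag{5}$$
Analytical solutions of qubit discrimination are already known [8].

### C. Order two

Now (2) reads $(\operatorname{Tr}W_xT)^2=1+2\tau\det W_x$. Hence $\tau=\det T$ is a root of the octic
$$\prod_{\epsilon\in\{\pm1\}^4/\pm}\Bigl(\tau-\det\sum_x\epsilon_x\sqrt{1+2\tau\det W_x}\,F_x\Bigr).$$
By Theorem 2, no combination of exponentials, logarithms and equations of degree at most seven can replace this octic. The table lists further values of $\kappa$.

| $\alpha$ | $1/2$ | $2/3$ | $3/2$ | $2$ | $3$ |
|---|---|---|---|---|---|
| $d=2$ | $2$ | $24$ | $54$ | $8$ | $27$ |
| $d=3$ | $2^{10}$ | $2^83^{10}$ | $3^82^{10}$ | $256$ | $6561$ |

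## V. Comparison

The formulas of [1], [2] and Algorithm 1 share one mechanism. After a change of variable, equality of the divergences is a linear condition. Corollary 1 rules out more than a similar change of variable for (2), since a formula need not compute $T$ at all.

Exact reductions of the sandwiched capacity are available under symmetry. A recent example is Fang's reduction to a scalar optimization for generalized amplitude damping [9]. Our theorems allow closed forms on special families of measure zero. They also place no restriction on numerical approximation.

Galois theory was applied to geometric optimization by Bajaj [10], and the algebraic degree of generic semidefinite programs was studied in [11]. Those results do not cover (2). For a one-bit MIMO channel, [12] excludes globally analytic capacity formulas by proving non-analyticity. Our obstruction persists on arbitrarily small open sets where the capacity is analytic.

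Several ideas in the proofs come from earlier work. Proving double transitivity and then finding a transposition is Harris's method [13]. Esterov [14] studied the analogous Galois groups for generic sparse polynomial systems. The passage from Galois groups to formulas with exponentials and logarithms is classical [15]. At irrational orders we use Ax's theorem [16] through the predimension method; see [17] and, for recent applications, [18]. Theorem 4 relies on a theorem of Sottile and White [19]. The contribution here is the analysis of (2) and (3): the exact degree, the symmetric Galois group, the irrational case, and the proof that the capacity alone retains the obstruction.

## VI. Conclusion and future study

Hayashi's method extends to Gallager's function. It does not extend to the sandwiched capacity at any finite order above one, even for qubits. At rational orders, Theorem 2 identifies exactly the degree of the additional equation.

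Our results concern a fixed order. We have not proved a lower bound for the strong converse exponent after optimization over $\alpha$, and we do not claim that Theorem 4 is sharp. The $\alpha$-$z$ Rényi capacities, which include both families considered here, are a further case to study.

## Appendix A. Summary for algebraic tools

Besides Bézout's theorem, generic smoothness and basic Galois theory, we use four results.

**(F1)** (Sourour [20].) Let $g$ be a nonscalar invertible $d\times d$ matrix over a field. If elements $b_i,b_i'$ of the field satisfy $\prod_{i=1}^db_ib_i'=\det g$, then $g$ is a product of two matrices over the field with eigenvalues $(b_i)$ and $(b_i')$, respectively.

**(F2)** (See [13].) The monodromy group of a finite unramified covering of a smooth irreducible complex variety equals its Galois group over the function field. It is doubly transitive exactly when the space of ordered pairs of distinct points in a common fiber is irreducible.

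**(F3)** (Ax [16, Theorem 3].) If holomorphic germs $v_1,\dots,v_n$ are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(v_1,\dots,v_n,e^{v_1},\dots,e^{v_n})\ge n+\operatorname{rank}(\partial_jv_i).$$

**(F4)** (Schubert's count, Kleiman [21], and Sottile–White [19].) The $d$-planes in $\mathbb C^{2d}$ that meet $N$ generic $d$-planes nontrivially lie in any prescribed dense Zariski-open subset of the Grassmannian. Their number is
$$\kappa_\infty=N!\prod_{i=0}^{d-1}\frac{i!}{(d+i)!},$$
and their monodromy group is doubly transitive.

## Appendix B. Proof of Lemma 1

Suppose that $T>0$ solves (2). Put $h_x:=T^{1/2}W_xT^{1/2}$ and $Z_x:=h_x^\alpha$. For $\alpha=\infty$, assume that the top eigenvalue of $h_x$ is simple, and let $Z_x$ be its projection. We claim that
$$T^\beta=\sum_xc_xZ_x\quad\text{with all }c_x\ge0\tag{6}$$
implies (B), with $\sigma=T^\beta/\operatorname{Tr}T^\beta$.

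For finite $\alpha$, the gradient of $\sum_xc_x\operatorname{Tr}(W_xT)^\alpha$ with respect to $T$ is
$$\alpha\sum_xc_xT^{-1/2}Z_xT^{-1/2}=\alpha T^{\beta-1}.$$
This is proportional to the gradient of $\operatorname{Tr}T^\beta$. By homogeneity, $\sigma$ is a stationary point of $\sum_xc_xe^{(\alpha-1)\widetilde D_\alpha(W_x\|\cdot)}$ among density matrices. That function is concave for $1/2\le\alpha<1$ and convex for $\alpha>1$ [22]. So no state decreases all the divergences.

For $\alpha=\infty$, every matrix $S$ with $S\ge W_x$ for all $x$ satisfies
$$\operatorname{Tr}S=\sum_xc_x\operatorname{Tr}Z_xT^{1/2}ST^{1/2}\ge\sum_xc_x=\operatorname{Tr}T^{-1}.$$
This proves the claim.

Let $\mathsf U_1,\dots,\mathsf U_N$ be the discrete Weyl operators. Choose a unit vector $\psi$ with $\langle\psi|\mathsf U_x|\psi\rangle\ne0$ for all $x$, and set
$$W_x:=\tfrac12\mathsf U_x|\psi\rangle\langle\psi|\mathsf U_x^\dagger+\tfrac1{2d}I.$$
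A scalar matrix $T$ solves (2). Both $(W_x)$ and $(Z_x)$ are bases, since each is the Weyl orbit of a matrix with no vanishing Weyl coefficient. As $\sum_xZ_x=dI$, (6) holds with all $c_x>0$. The independence of the $Z_x$ makes the Jacobian of (2) with respect to $T$ invertible. By the implicit function theorem, (2) and (6) can be solved for all nearby channels. ∎

## Appendix C. Proof of Lemma 2

Let $\mathcal Z$ be the set of linearly independent tuples $h=(h_x)$ with $h_x>0$ and $\|h_x\|_\alpha=1$ for which the solution $L$ of
$$\operatorname{Tr}h_xL=1\quad(x=1,\dots,N)\tag{7}$$
is positive definite. Define $\Phi(h):=(L^{1/2}h_xL^{1/2})_x$. For $\alpha=\infty$, discard the tuples in which some top eigenvalue is multiple. Their image is a semialgebraic set of lower dimension. Then $\Phi$ is an analytic map between manifolds of dimension $N(N-1)$.

By (2) and (3), almost every $W\in\Omega_\alpha$ equals $\Phi(h)$ for some $h$ with $e^{\widetilde C_\alpha(W)}=\operatorname{Tr}L^{-\beta}$. By Sard's theorem, the analytic equation $e^{f(\Phi(h))}=\operatorname{Tr}L^{-\beta}$ therefore holds on a non-null set of regular points of $\Phi$. Hence it holds on a nonempty open set of regular points. Invert $\Phi$ locally there and put $T:=L^{-1}$. ∎

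## Appendix D. Galois group at rational order

Let $\alpha=p/q$ be as in Theorem 2. Put $m:=pq^{d-1}\ge2$ and $G:=GL_d(\mathbb C)$, and let $\mu_n$ denote the group of $n$th roots of unity.

### A. The hypersurface

For a complex matrix $h$, define
$$R(h):=\prod_\nu\Bigl(1-\sum_{i=1}^d\nu_i^p\Bigr),\tag{8}$$
where $\nu$ runs over the $q^d$ choices of $q$th roots of the eigenvalues of $h$, counted with multiplicity. This is a symmetric polynomial of degree at most $m$ in the eigenvalues, and hence a polynomial in $h$. We have
$$R(h)=\bigl(1-(\operatorname{Tr}h)^p\bigr)^{q^{d-1}}\quad\text{if }\operatorname{rank}h\le1.\tag{9}$$
In particular, $R(0)=1$ and $\deg R=m$.

The polynomial $R$ is irreducible. Indeed, let $R_1$ be an irreducible factor with $R_1(0)=1$. It is conjugation invariant because $G$ is connected. Thus $R_1(\operatorname{diag}(\nu_i^q))$ is a nonconstant divisor of the product of the distinct irreducible polynomials $1-\sum_i(\zeta_i\nu_i)^p$, $\zeta\in\mu_q^d$. It is invariant under $\mu_q^d$, which permutes these polynomials transitively. So $R_1=R$.

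Put $H:=\{h\in G:R(h)=0\}$. If $Hg=H$, then $R(hg)=R(h)$. By (9), $(\operatorname{Tr}hg)^p=(\operatorname{Tr}h)^p$ on the irreducible variety of rank-one matrices, which forces $g\in\mu_pI$. Consequently,
$$\dim(H\cap Hg^{-1})\le N-2\quad\text{for }g\in G\setminus\mu_pI.\tag{10}$$

Let $H^\circ\subset H$ be the dense open set where the eigenvalues are distinct and exactly one factor of (8) vanishes. Put $\mathcal F:=\{B\in G:\operatorname{Tr}B^p=1\}$. This variety is smooth, and it is irreducible by the argument above with $q=1$. Each $h\in H^\circ$ has a unique $q$th root $B(h)\in\mathcal F$. These roots form a dense open subset $\mathcal F^\circ\cong H^\circ$ of $\mathcal F$.

### B. Counting solutions

For $A\in G^N$, consider the system
$$R(A_xT)=0\quad(x=1,\dots,N)\tag{11}$$
for $T$ in the projective closure $\mathbb P^N$ of the matrix space. If $A_xT\in H^\circ$, write $B_x:=B(A_xT)$ and $Z_x:=B_x^p$. Then $\operatorname{Tr}Z_x=1$, and the linearization of the $x$th equation is
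$$\operatorname{Tr}Z_x\bigl(\dot A_xA_x^{-1}+T^{-1}\dot T\bigr)=0.\tag{12}$$
Call a solution *good* if $T\in G$, all $A_xT$ lie in $H^\circ$, and the $Z_x$ are linearly independent. Good solutions are simple.

Let $\mathcal B$ be the closed set of pairs $(A,T)$ in which $T$ is a solution that is not good. We check that $\dim\mathcal B\le N^2-1$.

The solution pairs with $T\in G$ form the irreducible variety $G\times H^N$ of dimension $N^2$. Good pairs are dense in it, since $B\mapsto B^p$ maps $\mathcal F$ dominantly to the matrices of trace one.

The points $T\notin G$ form a set of dimension $N-1$. For each of them, every equation of (11) is a nonzero polynomial condition on $A_x$. For finite $T$, this follows from $R(0)=1$. At infinity, it follows from (9), by making $A_xT$ of rank one with nonzero trace. These pairs therefore have dimension at most $N-1+N(N-1)$.

Let $\mathcal D\subset G^N$ be the projection of $\mathcal B$. It is closed and has dimension at most $N^2-1$. For $A\notin\mathcal D$, Bézout's theorem gives exactly $m^N$ solutions.

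We now set aside the radicals. Define the irreducible variety
$$\widehat G:=\{(g,\gamma)\in G\times\mathbb C:\gamma^q=\det g\}.$$
Given $(A_x,a_x)_x\in\widehat G^N$, call a solution *coherent* if $t:=\det B_x/a_x$ does not depend on $x$. In that case $t^q=\det T$.

The number of coherent solutions is locally constant on the connected set $\{A\notin\mathcal D\}\subset\widehat G^N$. Each solution is coherent for exactly $q$ of the $q^N$ choices of $(a_x)$. So this number is $m^Nq^{1-N}$. Scalar multiplication by $\mu_p$ acts freely on the coherent solutions. Call its orbits *classes*. There are
$$m^Nq^{1-N}/p=\kappa$$
classes.

Let $\mathcal P$ be the space of tuples $(A,a,T,T')$, where $A\notin\mathcal D$ and $T,T'$ are coherent solutions in different classes. For generic $A$, let $M=M(A)$ solve $\operatorname{Tr}A_xM=1$ for all $x$.

**Lemma 3.**

(a) The space $\mathcal P$ is irreducible.

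(b) The monodromy group on the classes is $S_\kappa$.

(c) If $(\alpha,d)\ne(1/2,2)$, the rational map $(M^{-1}T,M^{-1}T')$ from $\mathcal P$ to $G\times G$ is dominant.

### C. Proof of Lemma 3(a)

Consider the map
$$\Psi:\mathcal F\times\mathcal F\to\widehat G,\qquad\Psi(B,B'):=\bigl(B^{-q}B'^q,\ \det B'/\det B\bigr).$$
We first show that its generic fiber $Y$ is nonempty and geometrically irreducible. Let $K:=\mathbb C(\widehat G)$, with generic point $(g,\gamma)$.

In $K[[s]]$, put $\nu_i:=s^{i-1}$ for $i\ge2$ and $\nu_1:=(1-\sum_{i\ge2}\nu_i^p)^{1/p}$. Put
$$\nu_1':=\gamma\nu_1/u,\qquad\nu_d':=u\nu_d,\qquad\nu_i':=\nu_i\quad(1<i<d).$$
By Hensel's lemma, there is $u\in\gamma+sK[[s]]$ with $\sum_i\nu_i'^p=1$. Also, $\prod_i\nu_i'=\gamma\prod_i\nu_i$.

By (F1), we can write $g=h^{-1}h'$ over $K((s))$, where $h$ and $h'$ have eigenvalues $(\nu_i^q)$ and $(\nu_i'^q)$. The entries of each list have different valuations, so both matrices are diagonalizable. Their $q$th roots with eigenvalues $(\nu_i)$ and $(\nu_i')$ give a $K((s))$-point of $Y$.

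The coordinate ring of $Y$ is a localization of that of the smooth irreducible variety $\mathcal F\times\mathcal F$. It is thus an integrally closed domain, and it contains the algebraic closure $K'$ of $K$ in its fraction field. Our point embeds $K'$ in $K((s))$ over $K$. Hence $K'=K$, which proves geometric irreducibility.

Next, parametrize $\mathcal P$ by the data
$$(T,t)\in\widehat G,\qquad(g,\gamma)\in\widehat G,\qquad(B_x,B_x')\in\Psi^{-1}(g,\gamma)\cap(\mathcal F^\circ)^2,$$
through $A_x=B_x^qT^{-1}$, $a_x=\det B_x/t$ and $T'=Tg$. It is the open part where $A\notin\mathcal D$ and $g\notin\mu_pI$.

Every component of $\mathcal P$ has dimension $N^2$, because $\mathcal P$ is a finite covering of an open subset of $\widehat G^N$. By (10), the part on which $(g,\gamma)$ lies in a given proper subvariety has dimension at most
$$N+(N-1)+N(N-2)=N^2-1.$$
So every component dominates the space of $(g,\gamma)$. The generic fiber is open in the irreducible variety $\widehat G\times Y^N$. Thus there is only one component. ∎

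### D. Proof of Lemma 3(b)

By (a) and (F2), the group is doubly transitive. It suffices to find one transposition, since its conjugates are then all the transpositions.

**Step 1: a double solution.** Let $v:=|1\rangle\langle2|+|2\rangle\langle1|$. For $Z>0$ with $\operatorname{Tr}Zv=0$, let $J(Z)$ be the coefficient of $s^2$ in $\operatorname{Tr}(Z^{1/\alpha}(I+sv))^\alpha$. All powers in this step are principal. The function $J$ is homogeneous of degree one. For $Z=\operatorname{diag}(\lambda_i^\alpha)$ with $\lambda_1\neq\lambda_2$, a $2\times2$ calculation gives
$$J(Z)=\alpha\lambda_1\lambda_2\frac{\lambda_1^{\alpha-1}-\lambda_2^{\alpha-1}}{\lambda_1-\lambda_2}.$$
This is nonzero because $\alpha\ne1$. It depends only on $Z_{11}$ and $Z_{22}$, and tends to zero when either of them does. Hence $J$ is not linear.

It follows that the vectors $(Z,J(Z))$ with $\operatorname{Tr}Z=1$ span the $N$-dimensional real space $v^\perp\oplus\mathbb R$. Choose $Z_1,\dots,Z_N$ giving a basis. These matrices span $v^\perp$, and their linear relation $\sum_xc_xZ_x=0$ has $\sum_xc_xJ(Z_x)\ne0$. Therefore $T=I$ is a solution of multiplicity exactly two of the system $\operatorname{Tr}(Z_x^{1/\alpha}T)^\alpha=1$.

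**Step 2: general position.** Let $\Sigma$ be the variety of linearly dependent $N$-tuples of complex matrices of trace one. It is irreducible, being defined by the determinant of the $N-1$ traceless differences $Z_x-Z_N$. Move $(T,Z)$ slightly in $G\times\Sigma$, and put $A_x:=Z_x^{1/\alpha}T^{-1}$. The solution $T$ remains double.

A generic such move makes all $c_x\ne0$ and all $A_xT\in H^\circ$. It also ensures that only scalars commute with any two of the $Z_x$. Since $(T,Z)\mapsto A$ is locally finite and $\dim(G\times\Sigma)=N^2-1$, we can make $A$ avoid any algebraic set of dimension at most $N^2-2$. We may thus assume the following.

- The set $\mathcal D$ is a smooth hypersurface near $A$.
- At every point of $\mathcal B$ above $A$, each tangent vector of $\mathcal D$ lifts to a tangent vector of $\mathcal B$. This is generic smoothness, applied to a stratification of $\mathcal B$.
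- No solution $T'\in G$ has $A_xT'\notin H^\circ$ for two indices $x$.

By (12), the tangent hyperplane of $\mathcal D$ at $A$ is
$$\sum_xc_x\operatorname{Tr}Z_x\dot A_xA_x^{-1}=0.\tag{13}$$

**Step 3: the other solutions are good.** Let $T'$ be any solution at $A$ that is not good. A motion of $A$ that keeps $T'$ a non-good solution stays in $\mathcal D$, so its velocity satisfies (13). There are four cases.

1. *$T'$ is at infinity.* We may rescale $A_1$. Then (13) gives $c_1=0$, which is false.
2. *$T'$ is finite and singular.* Choose $w\ne0$ with $w^{\mathsf T}T'=0$. We may take $\dot A_1=uw^{\mathsf T}$ for any $u$. Then (13) gives $w^{\mathsf T}A_1^{-1}Z_1=0$, which is false.
3. *$T'\in G$ and $A_yT'\notin H^\circ$ for one index $y$.* For $x\ne y$, we may move $A_x$ along $H^\circ T'^{-1}$. Comparing (12) with (13) shows that $Z_x'$ is proportional to $Z_x$.
4. *All $A_xT'$ lie in $H^\circ$ and the $Z_x'$ are linearly dependent.* The tangent hyperplane then also has the primed form of (13). Again each $Z_x'$ is proportional to $Z_x$.

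In the last two cases, taking traces gives $Z_x'=Z_x$ for at least $N-1$ indices. The matrix $T^{-1}T'=B_x^{-q}B_x'^q$ commutes with these $Z_x$, so it equals $\omega I$ for some scalar $\omega$. Raising $B_x'^q=\omega B_x^q$ to the power $p$ gives $\omega^p=1$.

Thus the only multiple solutions are the $p$ double points in $\mu_pT$. The space of solution pairs is smooth at each of them, so a small loop around $\mathcal D$ exchanges the two nearby solutions. Choose $(a_x)$ so that $T$ is coherent. The loop lifts to a loop in $\widehat G^N$, and it acts on the classes as one transposition. ∎

### E. Proof of Lemma 3(c)

For generic $(g,\gamma)$, let $X$ be the closure of $\{B^q:\Psi(B,B')=(g,\gamma)\}$ in the matrix space. By the proof of (a), $X$ is irreducible of dimension $N-2$.

**Step 1: $X$ lies in no affine hyperplane.** Take generic $(A,a)$ and put $(g,\gamma):=(A_1^{-1}A_2,a_2/a_1)$. The counting argument above gives $m^N/q$ solutions with $\det B_1/a_1=\det B_2/a_2$. For each of them, $TA_1\in X$, because $TA_x$ is conjugate to $A_xT$. These points lie in the finite intersection of $X$ with the $N-2$ hypersurfaces $R(A_xhA_1^{-1})=0$, $x\ge3$. Bézout's inequality gives $\deg X\ge m^2/q$.

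If $X$ lay in a hyperplane, it would be a component of a hyperplane section of $\{R=0\}$, so $\deg X\le m$. Then $pq^{d-2}\le1$, which means $(\alpha,d)=(1/2,2)$.

**Step 2: dominance.** By Step 1, a generic tuple $(h_x)\in X^N$ is a basis. So (7) defines a rational map $L$ on $X^N$, and
$$\operatorname{Tr}h_x\,dL=-\operatorname{Tr}L\,dh_x.$$
Suppose that the right side vanished identically for some $x$. Then $L$ would not depend on $h_x$, and (7) would put $X$ in a hyperplane. Hence all $N$ right sides are generically nonzero. They involve separate variables, so $dL$ is generically surjective.

On $\mathcal P$, the point $(g,\gamma)$ is generic and $(h_x)=(A_xT)$ is generic in $X^N$. Moreover, $L=T^{-1}M$. Thus $(M^{-1}T,M^{-1}T')=(L^{-1},L^{-1}g)$ is generic in $G\times G$. ∎

## Appendix E. Proof of Theorem 2

**Part (i).** The set $\Omega_\alpha$ is semialgebraic, and we can choose the matrix $T(W)$ in (2) and (3) semialgebraically. After removing a null set, $\Omega_\alpha$ is open and $T$ is analytic.

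The set $\mathcal D$ is invariant under $(A_x)\mapsto(A_xM)$ for $M\in G$. So a generic tuple of trace-one matrices lies outside $\mathcal D$. With the positive roots $a_x=(\det W_x)^{1/q}$, the solution $T$ is coherent. So are all its conjugates over $\mathbb C(W,a)$. Hence the class invariants $T_{11}^p$ and $T_{ij}/T_{11}$ generate an extension of degree at most $\kappa$.

One application of Rule 4 gives a primitive element of this extension. Arithmetic and a $p$th root then give $T$. Since $d\le\kappa$, we can find its eigenvalues and evaluate (3). All these steps are holomorphic away from a null set.

**Part (ii).** Suppose that a formula of degree $k<\kappa$, with output $f$, does not fail almost everywhere. Take $O$ and $T$ from Lemma 2. For $A\in G^N$ near a point of $O$, substitute $W_x=A_xM(A)$. Then $T_A:=MT(W)$ is a coherent solution of (11) for the principal roots $a_x$.

Start with $K_0:=\mathbb C(A,a)$. Adjoin the members of the formula one at a time, and finally adjoin $e^f$. This gives fields of meromorphic germs $K_0\subset\dots\subset K_n$, each closed under differentiation. Let $\Gamma_j$ be the group of permutations of the classes induced by the absolute Galois group of $K_j$. By Lemma 3(b) and (F2), $\Gamma_0=S_\kappa$.

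Let $\Gamma\subset S_\kappa$ be the alternating group. Since $\kappa\ge8$, it has the following property:
$$\Gamma\text{ is transitive, nonabelian and simple, and has no proper subgroup of index at most }k.\tag{14}$$
We show by induction that $\Gamma\subset\Gamma_j$. Write $K_j=K_{j-1}(u)$.

- If $u$ is transcendental over $K_{j-1}$, or belongs to it, the group does not change.
- If $u$ comes from Rule 4, then $[\Gamma_{j-1}:\Gamma_j]\le k$. So $\Gamma\subset\Gamma_j$ by (14).
- If $u$ is a logarithm and is algebraic of degree $l$, its conjugates have the same derivatives as $u$. Then $u-l^{-1}\operatorname{Tr}_{K_j/K_{j-1}}u$ is constant, so $u\in K_{j-1}$.
- If $u$ is an exponential and is algebraic of degree $l$, its conjugates have the same logarithmic derivatives as $u$. Then $u^l$ is a constant multiple of the norm of $u$. The extension is cyclic, so $\Gamma_j$ contains the perfect group $\Gamma$.

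Consequently, some automorphism $\theta$ of $\overline{K_n}$ over $K_n$ moves the class of $T_A$. The point $(A,a,T_A,\theta T_A)$ lies over the generic point of $\widehat G^N$, so it is generic in the irreducible space $\mathcal P$. Since $\theta M=M$, Lemma 3(c) shows that the $2N$ entries of $T$ and $\theta T$ are algebraically independent over $\mathbb C$.

Because $\beta$ is rational, $e^f=\operatorname{Tr}T^\beta$ is algebraic over $\mathbb C(T)$. It is fixed by $\theta$, so it is also algebraic over $\mathbb C(\theta T)$. It is therefore constant. But a level set of the nonconstant algebraic function $\operatorname{Tr}T^\beta$ lies in an algebraic hypersurface. This contradicts the independence of the entries of $T$. ∎

## Appendix F. Proof of Theorem 3

Suppose that a formula with output $f$ does not fail almost everywhere. Take $O$ and $T$ from Lemma 2, and put $h_x:=T^{1/2}W_xT^{1/2}$. Both $\alpha$ and $\beta$ are irrational.

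**Step 1: independent logarithms.** Use $(h_x)$ as coordinates on $O$. Then $L=T^{-1}$ is determined by (7). Shrink $O$ so that each $h_x$ has simple spectrum and $\operatorname{Tr}h_1\ne\operatorname{Tr}h_2$. This is possible because $\alpha\ne1$, and it makes $L$ nonscalar.

For Hermitian $E$ and fixed $L$, conjugating $h_x$ by $e^{\mathrm isE}$ changes $\operatorname{Tr}h_xL$ at the rate $\mathrm i\operatorname{Tr}E[h_x,L]$. If $[h_x,L]$ vanished on an open set, these conjugations would leave $L$ unchanged. Then $L$ would commute with all nearby conjugates of $h_x$, and would be scalar. So we may shrink $O$ until $[h_x,L]\ne0$ for every $x$.

Conjugations now move $L$ in every direction while fixing the spectra of all the $h_x$. Thus $L$ and these spectra vary independently, subject only to $\operatorname{Tr}h_x^\alpha=1$. In particular, we may assume that $T$ has simple spectrum.

Put $W_0:=I$, $\alpha_0:=\beta$, and $\alpha_x:=\alpha$ for $x\ge1$. For $0\le x\le N$, write the spectral decomposition as $W_xT=\sum_i\lambda_{x,i}P_{x,i}$, and set
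$$\ell_{x,i}:=\log\lambda_{x,i},\qquad z_{x,i}:=\lambda_{x,i}^{\alpha_x}.$$
No open piece of the hypersurface $\sum_ie^{\alpha\ell_i}=1$ lies in a hyperplane. Hence the $(N+1)d$ functions $\ell_{x,i}$ are $\mathbb R$-linearly independent modulo constants.

**Step 2: transcendence degrees.** We work with germs at a point of $O$. Let $U$ be a finite-dimensional $\mathbb Q$-space of holomorphic germs modulo constants. Denote by $K_U$ the field of meromorphic germs that are algebraic over $\mathbb C(W,u,e^u:u\in U)$. Write $\operatorname{td}$ for transcendence degree over $\mathbb C(W)$. Then
$$\operatorname{td}K_U\ge\dim U.\tag{15}$$
To see this, apply (F3) to a basis of $U$ together with generic constant multiples of the $N(N-1)$ coordinates of $W$. Then discard the exponentials of those multiples.

Call $U$ *tight* if equality holds in (15). If $U$ and $V$ are tight, then
$$\dim(U+V)\le\operatorname{td}K_{U+V}\le\dim U+\dim V-\operatorname{td}(K_U\cap K_V).$$
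So $\operatorname{td}(K_U\cap K_V)\le\dim(U\cap V)\le\operatorname{td}K_{U\cap V}$. Since $K_{U\cap V}\subset K_U\cap K_V$, we conclude that
$$U\cap V\text{ is tight, and }K_U\cap K_V=K_{U\cap V}.\tag{16}$$

From now on, let $V$ be the span of all $\ell_{x,i}$ and $\alpha_x\ell_{x,i}$. By Step 1, $\dim V=2(N+1)d$. The field $K_V$ contains the entries of $T$, since $\operatorname{Tr}W_xT=\sum_i\lambda_{x,i}$. It is algebraic over the field generated over $\mathbb C(W)$ by
$$\text{the entries of }T,\quad\text{all }\ell_{x,i},\quad\text{all }z_{0,i},\quad\text{and the }z_{x,i}\text{ with }x\ge1,\ i<d.\tag{17}$$
This list has $2(N+1)d$ members. By (15), it is a transcendence basis and $V$ is tight.

**Step 3: a subspace that a formula cannot leave.** Write each $v\in V$ as
$$v=\sum_{x,i}r_{x,i}\ell_{x,i},\qquad r_{x,i}=a_{x,i}+\alpha_xb_{x,i},\quad a_{x,i},b_{x,i}\in\mathbb Q.$$
Let $V_0$ consist of those $v$ for which $r_{x,i}=r_x$ does not depend on $i$ and $\sum_{x=0}^Nr_x=0$. These elements are linear combinations of the $\log\det W_x$. We prove two statements.

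(I) If $v\in V\setminus V_0$, then $v$ and $e^v$ are algebraically independent over $K_{V_0}$.

(II) The function $e^f=\sum_iz_{0,i}$ does not belong to $K_{V_0}$.

A derivation $\partial$ of $K_V$ over $\mathbb C(W)$ can be prescribed freely on (17). We use two kinds.

For the first kind, put $\partial T=0$, $\partial z_{x,i}=0$ and $\partial\ell_{x,i}=\epsilon_{x,i}\in\mathbb R$, where $\sum_i\epsilon_{x,i}$ does not depend on $x$. These derivations kill every $e^v$. They all kill $v$ exactly when $v\in V_0$.

For the second kind, choose a $\mathbb Q$-linear map $\phi:\mathbb R\to\mathbb Q$ and a constant matrix $\Xi$ with $\operatorname{Tr}\Xi=\phi(1)$. Also choose $\xi_{x,i}\in K_V$ with
$$\sum_i\xi_{x,i}=\phi(\alpha_x)\quad(x\ge0),\qquad\sum_iz_{x,i}\xi_{x,i}=0\quad(x\ge1).$$
Put $\partial\ell_{x,i}=0$, $\partial T=T\Xi$ and $\partial z_{x,i}=z_{x,i}\xi_{x,i}$. Then $\partial v=0$ and
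$$\frac{\partial e^v}{e^v}=\sum_{x,i}\bigl(a_{x,i}\operatorname{Tr}P_{x,i}\Xi+b_{x,i}\xi_{x,i}\bigr).\tag{18}$$
If the coefficients do not depend on $i$, this equals $\phi(\sum_xr_x)$. In particular, it vanishes on $V_0$.

Conversely, suppose that (18) vanishes for all choices. Put $Q_x:=\sum_ia_{x,i}P_{x,i}$. Taking $\phi=0$ and $\xi=0$ shows that $\sum_xQ_x$ is scalar, and its trace is constant. For $x\ge1$, the entries of $Q_x$ are therefore algebraic over $\mathbb C(T,W_y:y\ne x)$. By the independence of (17), $W_x$ is a generic trace-one matrix over that field. Since $Q_x$ commutes with $W_xT$, it is scalar. Then $Q_0$ is scalar too. So $a_{x,i}$ does not depend on $i$.

Next, fix $i\ne j$ and choose $\phi$ with $\phi(\alpha)\phi(\beta)\ne0$. For every $x$, take
$$\xi_{x,i}=\frac{\phi(\alpha_x)z_{x,j}}{z_{x,j}-z_{x,i}},\qquad\xi_{x,j}=\phi(\alpha_x)-\xi_{x,i},$$
and set the other components to zero. Then (18) says that $\sum_x(b_{x,i}-b_{x,j})\xi_{x,i}$ is constant. The functions $\xi_{0,i},\dots,\xi_{N,i}$ are nonconstant and involve disjoint parts of (17). Hence $b_{x,i}=b_{x,j}$. Finally, $\phi(\sum_xr_x)=0$ for every $\phi$, so $v\in V_0$.

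Both kinds of derivation kill $K_{V_0}$. For $v\notin V_0$, one derivation moves $v$ and kills $e^v$, while another kills $v$ and moves $e^v$. This proves (I).

For (II), use the second kind with $\phi=0$, $\Xi=0$, $\xi_{0,1}=1$, $\xi_{0,2}=-1$, and all other components zero. It gives $\partial e^f=z_{0,1}-z_{0,2}\ne0$.

**Step 4: contradiction.** Follow the formula and the final evaluation of $e^f$. At each exponential, add its argument to the current $\mathbb Q$-space. At each logarithm, add its value. If the dimension grows, it grows by one, and the transcendence degree grows by at most one. By (15), we obtain tight spaces
$$0=U_0\subset\dots\subset U_n,\qquad\dim(U_j/U_{j-1})\le1,\qquad e^f\in K_{U_n}.$$
By (16), each $U_j\cap V$ is tight. Thus $K_{U_j\cap V}$ has transcendence degree at most one over $K_{U_{j-1}\cap V}$. Induction using (I) gives $U_j\cap V\subset V_0$ for all $j$. Therefore
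$$e^f\in K_{U_n}\cap K_V=K_{U_n\cap V}\subset K_{V_0},$$
which contradicts (II). ∎

## Appendix G. Proof of Theorem 4

Take the irreducible polynomial $R(h):=\det(I-h)$ in (11), and again put $H:=\{h\in G:R(h)=0\}$. For $T\in G$, the system says that the graph of $T^{-1}$ meets the graph of each $A_x$ nontrivially. By (F4), there are generically $\kappa_\infty$ solutions in $G$, and their monodromy group is doubly transitive. We regard each solution as its own class and omit the roots $a_x$. Then $\mathcal P$ is irreducible of dimension $N^2$.

We first verify the conclusion of Lemma 3(c). On rank-one matrices, $R(h)=1-\operatorname{Tr}h$, so (10) holds for every $g\ne I$. The dimension count in the proof of Lemma 3(a) shows that $g=T^{-1}T'$ is generic on $\mathcal P$.

For such $g$, the set $X:=\{h:R(h)=R(hg)=0\}$ is the union of the affine spaces
$$\{h:hu=u,\ hw=g^{-1}w\}$$
over linearly independent vectors $u,w$. Dependent nonzero vectors cannot occur, since $1$ is not an eigenvalue of $g$. So $X$ is the image of an affine bundle over an irreducible base, and is irreducible. By dimension, $(A_xT)_x$ is generic in $X^N$.

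Since $d\ge3$, the kernel of any rank-one matrix contains independent vectors $u,w$. Thus $X$ contains a line in every rank-one direction, and lies in no affine hyperplane. Step 2 of the proof of Lemma 3(c) now applies.

It remains to find a subgroup with property (14). Let $r$ be the largest prime not exceeding $N$. Every prime in $[2d,N]$ divides $\kappa_\infty$. For $d\ge4$, Ramanujan's strengthening of Bertrand's postulate gives two primes in $(N/2,N]\subset[2d,N]$. For $d=3$, we have $\kappa_\infty=42$ and $r=7$. In all cases, $r$ divides $\kappa_\infty$, and $\kappa_\infty$ is not a prime power.

By Burnside's theorem [23], a doubly transitive group whose degree is not a prime power has a transitive nonabelian simple normal subgroup $\Gamma$. Its order is divisible by $r$. A proper subgroup of index $k$ would embed $\Gamma$ in $S_k$, so $k\ge r$. Thus (14) holds for every $k<r$. The proof of Theorem 2(ii), with $K_0=\mathbb C(A)$ and $\beta=-1$, gives the result. ∎
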